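# Drifting Synapses and the Capacity of a Linear STDP-based Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike-timing-dependent plasticity (STDP) can store a group of associated items as a memory plane of a recurrent network. We ask how many groups the linear firing-rate model of Yoon and Kim can hold at once. Inputs, cues and readout are confined to a $d$-dimensional subspace of the $N$-dimensional state space, and each group is recalled by resonance at its own frequency. We show that a connectivity which has converged holds at most $d$ groups, whatever the input and the size of the network. Without convergence, the same rule can hold any $\lfloor (N-d)/2\rfloor$ groups, however they overlap, with arbitrarily small error. No antisymmetric connectivity holds more than $N/2$.

The storage result assumes $d\ge2$, slow learning and widely spaced frequencies. It uses a priming input and an oscillatory background, both independent of the groups, and holds with high probability for any random antisymmetric initial connectivity with a density. The groups are written one at a time and outlast the synaptic decay time by any prescribed factor with plasticity left on. Meanwhile, the connections between the stimulated subspace and the rest of the network keep reversing their sign. In this model, synaptic drift arises without noise and is necessary for holding more than $d$ groups.

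## Introduction

Under spike-timing-dependent plasticity (STDP), a synapse grows or weakens according to which of its two neurons fires first [1]. In a recurrent network, this asymmetry lets an oscillating stimulus leave a trace in the connectivity, and the network later resonates with similar stimuli [2]. Susman, Brenner and Barak proposed that the trace is a plane carrying a pair of imaginary eigenvalues [3]. Yoon and Kim gave an exact description in a linear model [4]. For one group of items, they found a solution with constant connectivity supported on a *memory plane*, and they computed the limit cycle evoked by a cue.

A useful memory has to hold many groups. These may share their items, as sentences share a vocabulary. In [5], several groups were treated by training on each one separately and adding the resulting matrices. That leaves open whether a single network can learn them. One obstacle is that synaptic decay erases a group while the next is being learned. Another is that a vocabulary of dimension $d$ has room for only $d/2$ independent planes. Further planes must use the hidden part of the network, which receives no input. Galtier and Wainrib pointed to the need for hidden neurons in a related model [6].

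In this work, we determine the capacity of the model of [4] for frequency-addressed recall, up to an additive term of about $d/2$. We first show that STDP cannot keep any constant connectivity within the hidden part. A converged network therefore holds at most $d$ groups (Theorem 1). We then show that the unchanged rule holds $\lfloor(N-d)/2\rfloor$ arbitrary groups in a regime where the connectivity never converges (Theorems 2 and 4). This regime requires slow learning, widely spaced frequencies and a background input that carries no information about the groups. For $d\ge2$, it can be reached with high probability from a random antisymmetric connectivity by stimulating a single direction (Theorem 3).

Several ingredients have precedents. The idea that unstructured activity and STDP can maintain memories against decay is due to Wei and Koulakov [7], who considered orthogonal patterns already present in the weights, with noise on every neuron. Averaged equations for linear plastic networks were derived in [8], where equilibria were studied at weak connectivity. Rhythms imprinted by Hebbian plasticity in nonlinear networks have recently been analyzed by mean-field theory [9]. The drift of neural representations [10] is commonly attributed to noise [11] or to the storage of new memories [12]. Sherf and Shamir showed that STDP alone can produce a deterministic drift with a function in a feed-forward circuit [13]. Our results add a proof that drift is necessary beyond a certain memory load, together with a regime in which drifting synapses come close to the largest possible load.

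## Model Setups

### Network and Learning Rule

We study the system of [4],

$$
\boxed{\;\dot x=-x+Wx+b(t),\qquad \dot W=-\gamma W+\rho\,x\wedge x_\tau\;}\tag{1}
$$

where $x\in\mathbb R^N$, $x_\tau=x(t-\tau)$ and $x\wedge y=xy^\top-yx^\top$. The decay rate $\gamma$, the learning rate $\rho$ and the delay $\tau$ are positive. We put $\kappa=\rho/\gamma$.

The input $b$ is bounded and piecewise continuous. It takes values in a $d$-dimensional subspace $\mathcal M$, which contains all memory representations. Let $P$ be the orthogonal projection onto $\mathcal M$, and let $Q=I-P$ be the projection onto the *hidden part*. We fix an orthonormal basis $e_1,\dots,e_d$ of $\mathcal M$. Matrix norms are operator norms, and ${}^*$ denotes the conjugate transpose.

Throughout, $W(0)$ is antisymmetric, and hence so is $W(t)$. The initial history of $x$ is continuous, with a bound independent of $\gamma$. Let $X$ be the larger of this bound and $\sup|b|$. Since $x^\top Wx=0$ and $\|x\wedge y\|\le|x||y|$, solutions exist for all time and satisfy

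$$
|x(t)|\le X,\qquad \|W(t)\|\le\max\{\|W(0)\|,\kappa X^2\}.\tag{2}
$$

### Groups and Their Retrieval

In [4], representations $m_1,\dots,m_n\in\mathcal M$ with sampling times $\xi_j$ are presented as the sequence

$$
\sum_j\sin(\omega t-\xi_j)\,m_j=\operatorname{Im}(e^{i\omega t}u),\qquad u=\sum_je^{-i\xi_j}m_j .\tag{3}
$$

We normalize $u$ and call any unit vector of the complexification $\mathcal M_{\mathbb C}$ a **group**. Its memory plane is spanned by $\operatorname{Re}u$ and $\operatorname{Im}u$.

As in [4], a connectivity $W$ is tested by keeping it fixed and applying a cue $\sin(\omega t)\,m_c$. We take $m_c\in\mathcal M$ and read out the component of the activity in $\mathcal M$. This component approaches the cycle

$$
\operatorname{Im}\big(e^{i\omega t}PR_\omega P\,m_c\big),\qquad R_\omega=(1+i\omega-W)^{-1}.
$$

Different groups are given different frequencies $0<\omega_1<\dots<\omega_L$. Let $\Delta$ be the smallest gap in the list $0,\omega_1,\dots,\omega_L$.

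**Definition.** Let $0<\varepsilon\le\frac14$. The matrix $W$ **holds** the groups $u_1,\dots,u_L$ with error $\varepsilon$ if there are $c_k\in\mathbb C$ such that

$$
\boxed{\;\|PR_{\omega_k}P-c_ku_ku_k^*\|\le\varepsilon|c_k|,\qquad |c_k|\ge\frac1{\varepsilon\Delta},\qquad k=1,\dots,L.\;}\tag{4}
$$

By the first condition, a cue at frequency $\omega_k$ evokes a time-shifted copy of the whole sequence (3) of the $k$-th group. Its amplitude is $|c_k||u_k^*m_c|$, and the error is at most $\varepsilon|c_k||m_c|$. The second condition says that this response is a resonance. It is at least $1/\varepsilon$ times the gain of a mode that is detuned by $\Delta$.

### Slow Learning

By slow learning we mean that $\gamma$ is small at fixed $\kappa$. We use the slow time $s=\gamma t$, denote $d/ds$ by a prime, and write $W=iH$. Then $H$ is Hermitian, $\bar H=-H$, and $R_\omega=(1+i(\omega-H))^{-1}$.

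**Lemma A.** *Suppose that on $[t_0,t_0+S/\gamma]$ the input is*

$$b(t)=\sum_{\omega\in\Omega}\operatorname{Im}\big(e^{i\omega t}f_\omega(\sqrt\gamma\,t)\big),$$

*where $\Omega\subset(0,\infty)$ is finite and the $f_\omega$ are $C^1$ and $2\pi$-periodic. Put $\Sigma_\omega=\frac\kappa2\sin(\omega\tau)\langle f_\omega f_\omega^*\rangle$ and $\Sigma_{-\omega}=-\overline{\Sigma_\omega}$, where $\langle\cdot\rangle$ is the mean over a period. Let $H$ solve*

$$
H'=-H+F(H),\qquad F(H)=\sum_{\omega\in\pm\Omega}R_\omega\Sigma_\omega R_\omega^*,\tag{5}
$$

*with $iH(\gamma t_0)=W(t_0)$. Then $\|W(t)-iH(\gamma t)\|\le C\sqrt\gamma$ on this interval, for $\gamma\le1$. The constant depends only on $\kappa,\tau,\Omega$ and on bounds for $S$, $X$, $\|W(0)\|$ and $\|f_\omega\|_{C^1}$.*

This is a standard type of averaging statement (compare [8]). Appendix A proves the version used here.

## Limited Capacity of Steady Synapses

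The first theorem needs no assumption on the learning rate or on the time course of the input.

**Theorem 1 (Hidden Connections Cannot Rest).** *Consider any solution of (1) with input in $\mathcal M$.*

*(i) Let $t_0\ge0$ and $T\ge1/\gamma$. Let $\eta$ be the maximum of $\|W(t)-W(t_0)\|$ over $t_0\le t\le t_0+\tau+T$. Then*

$$
\|QW(t_0)Q\|\le\big(3+3\|W(t_0)\|+\kappa X^2\big)\,\eta+\frac{\kappa X^2}{T}.\tag{6}
$$

*(ii) If an antisymmetric matrix $W$ holds $L$ groups, then $L\le N/2$. If moreover $L>d$, then $\|QWQ\|\ge2\Delta/3$.*

*(iii) If $W(t)$ converges to $W_\infty$, then $QW_\infty Q=0$. In particular, $W_\infty$ has rank at most $2d$ and holds at most $d$ groups.*

Take $T=1/\gamma$ in (6). Whenever the network holds more than $d$ groups, its connectivity must move by at least

$$
\frac{2\Delta/3-\gamma\kappa X^2}{3+3\|W(t_0)\|+\kappa X^2}
$$

within the next time $\tau+1/\gamma$. This bound stays positive as $\gamma\to0$. The motion is therefore not a ripple that vanishes under slow learning.

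The limitation of steady synapses is not an artifact of the criterion (4). If $QWQ=0$, a Schur complement gives, on $\mathcal M_{\mathbb C}$,

$$
PR_\omega P=\Big(1+i\omega-PWP+\frac{PW^\top QWP}{1+i\omega}\Big)^{-1}.
$$

The responses to all cues at all frequencies are then determined by one antisymmetric and one symmetric $d\times d$ matrix. These contain $d^2$ real numbers, however large $N$ is. The constant connectivities of [4], and their sums in [5], are of this kind.

## Storage and Retrieval with Drifting Synapses

Let $2L+d\le N$ and fix $0<\nu_1<\dots<\nu_L$. The construction has two large parameters, a gain $K$ and a frequency scale $\Lambda$. Set

$$
\omega_k=\Lambda\nu_k+1,\qquad 0<\tau<\frac{\pi}{\omega_L},\qquad \alpha_k(\omega)=\nu_k\sqrt{\frac{2K\Lambda}{\kappa\sin\omega\tau}} .
$$

The **background** is the input

$$
\boxed{\;b_0(t)=n(t)\sum_{k=1}^L\Big[\alpha_k(\omega_k-1)\sin\big((\omega_k-1)t\big)+\tfrac12\,\alpha_k(\omega_k)\sin(\omega_kt)\Big],\;}\tag{7}
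$$

where $n(t)=\sqrt2\sum_{j=1}^d\cos(j\sqrt\gamma\,t)\,e_j$. Since $\langle n\rangle=0$ and $\langle nn^\top\rangle=P$, the background has the same power in every direction of $\mathcal M$.

To **present** a group $u$ at address $k$ is to add the sequence (3) to the background, in the form

$$
K^{-1/4}\alpha_k(\omega_k)\operatorname{Im}(e^{i\omega_kt}u).\tag{8}
$$

A *schedule* presents at most one group per address at a time. Its switching times are at least $1/\gamma$ apart, and it is otherwise arbitrary.

Put $\nu_{L+1}=\infty$. We call an antisymmetric matrix $A$ **admissible** if:

- $-iA$ has exactly one eigenvalue, counted with multiplicity, in each interval $(\nu_k,\nu_{k+1})$, and no eigenvalue equal to a $\nu_k$;
- the corresponding eigenvectors $v_k$ satisfy $Pv_k\ne0$;
- the span of $v_1,\bar v_1,\dots,v_L,\bar v_L$ meets $\mathcal M$ only in $0$.

Almost every antisymmetric matrix is admissible once the $\nu_k$ are placed just below its $L$ largest eigenfrequencies. Admissibility does not involve the groups.

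**Theorem 2 (Writing, Retention and Drift).** *Let $\mathcal C$ be a compact set of admissible matrices. There is a constant $C$ with the following property. Let $K$ be large enough, let $\Lambda$ be large enough given $K$, let $\kappa>0$ and $0<\tau<\pi/\omega_L$, and let $\gamma$ be small enough given all of these.*

*Suppose that $W(0)\in\Lambda\mathcal C$. Apply the background alone until $t_1=S_1\Lambda/\gamma$, where $S_1=S_1(K,\mathcal C)$, and afterwards together with any schedule. Then the following hold for all $t'\ge t\ge t_1$.*

*(i) **Retrieval.** The matrix $-iW(t)$ has exactly one eigenvalue in each interval $(\omega_k-1,\omega_k)$. Let $v_k$ be its eigenvector, and define the content of address $k$ by*

$$Z_k(t)=\frac{Pv_kv_k^*P}{|Pv_k|^2}.$$

*Then $\|PR_{\omega_k}P-c_kZ_k(t)\|\le CK^{-1/4}|c_k|$, where $c_k=c_\circ/(K\nu_k)$ and $c_\circ\neq0$ is an absolute constant.*

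*(ii) **Writing.** Suppose that $u$ is presented at address $k$ throughout $[t,t']$, and that $u^*Z_k(t)u\ge K^{-1/4}$. Then $\|Z_k(t')-uu^*\|\le\|Z_k(t)-uu^*\|+K^{-1/8}$. Moreover,*

$$
\|Z_k(t')-uu^*\|\le K^{-1/8}\qquad\text{if}\qquad t'-t\ge T_w:=\frac{2\Lambda\log K}{\sqrt K\,\gamma}.
$$

*(iii) **Retention.** If nothing is presented at address $k$ during $[t,t']$, then, whatever is presented elsewhere,*

$$\|Z_k(t')-Z_k(t)\|\le C\,\frac{1+\gamma(t'-t)}{\Lambda}.$$

*(iv) **Drift.** We have $\|QW(t)P\|\ge\Lambda/(C\sqrt K)$ and*

$$
\|Q\big(W(t+T_d)+W(t)\big)P\|\le CK^{-1/4}\|QW(t)P\|,\qquad T_d:=\frac{\pi\Lambda}{g_\circ K\gamma},
$$

*where $g_\circ>0$ is an absolute constant.*

The theorem exhibits four separate time scales:

$$
\underbrace{\frac1\gamma}_{\text{synaptic decay}}\ \ll\ \underbrace{\frac{\Lambda}{K\gamma}}_{\text{drift}}\ \ll\ \underbrace{\frac{\Lambda\log K}{\sqrt K\,\gamma}}_{\text{writing}}\ \ll\ \underbrace{\frac\Lambda\gamma}_{\text{retention}} .
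$$

While a content is retained, the connections from $\mathcal M$ to the hidden part reverse their sign on the order of $K$ times.

The mechanism is as follows. Each eigenvalue decays until it meets a pair of background frequencies, where resonance stops it. STDP then turns its eigenvector into the hidden part, until only a weight of order $1/K$ remains in $\mathcal M$. The eigenvectors are orthogonal, but their small visible parts $Pv_k$ can point in any directions. This is why overlapping groups hardly interfere. A presented group turns $Pv_k$ towards itself by a complex version of Oja's flow [14]. The visible part also rotates in phase relative to the hidden part. This rotation cancels in $Pv_kv_k^*P$, which governs retrieval, but not in $Qv_kv_k^*P$.

## Learning from a Random Connectivity

Theorem 2 starts from a strong connectivity whose spectrum is matched to the frequencies. The next theorem removes this requirement. The initial connectivity may be arbitrarily weak, and the input uses no knowledge of it beyond its distribution.

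A **priming input** is a finite sequence of episodes. Each episode lasts a fixed multiple of $1/\gamma$, and during it the input is $e_1$ times a finite sum of sinusoids that does not depend on $\gamma$.

**Theorem 3 (Priming through One Channel).** *Let $d\ge2$ and $2L+d\le N$. Let $W(0)$ be random, with a density on the antisymmetric matrices. For every $\varepsilon>0$ there is a compact set $\mathcal C$ of admissible matrices with the following property. For all $\Lambda,\kappa,\tau>0$ there is a nonrandom priming input such that, for all small $\gamma$, the connectivity at its end lies in $\Lambda\mathcal C$ with probability at least $1-\varepsilon$.*

The complete protocol has three steps.

1. Apply the priming input.
2. Switch on the background, leave it on, and wait for the time $t_1$.
3. For $k=1,\dots,L$ in turn, present at address $k$ an independent, uniformly random group for the time $T_w$, and then present $u_k$ for the time $T_w$.

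The random group only guards against the old content being nearly orthogonal to $u_k$.

**Theorem 4 (Capacity).** *Let $d\ge2$, $1\le L\le(N-d)/2$, $0<\varepsilon\le\frac14$ and $T\ge1$. Let $W(0)$ have a density on the antisymmetric matrices. One can choose $K,\Lambda,\kappa,\tau$, a priming input and $\gamma_0>0$ such that the following holds for all $\gamma\le\gamma_0$ and for every list of groups $u_1,\dots,u_L$.*

*With probability at least $1-\varepsilon$, the matrix $W(t)$ holds $u_1,\dots,u_L$ with error $\varepsilon$ throughout a pause of length $T/\gamma$ after the last presentation, during which only the background acts. If each such pause is followed by presenting $u_1,\dots,u_L$ again, each for the time $T_w$, then on the same event $W(t)$ holds them forever.*

No independence or separation of the groups is required. By Theorem 1(ii), the bound $(N-d)/2$ cannot be raised by more than $d/2$.

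## Discussion

In this model, a connectivity that has converged holds a number of groups bounded by the dimension of the vocabulary. A connectivity that keeps moving can hold a number proportional to the size of the network. It was argued in [3] that memory can be stable although synapses are not. Here, once the load exceeds $d$, memory under ongoing plasticity is stable only if the synapses keep changing. The drift of Theorem 2 is an almost uniform rotation, which distinguishes it from the random walk produced by noise [11].

The results have clear limits. The neurons are linear, the rule is exactly antisymmetric, and groups are addressed by frequency. Theorems 2–4 are asymptotic, and we have not estimated how the parameters must scale with $N$. The background (7) is explicit, but the priming input comes from an approximation argument and may need very large amplitudes and frequencies. Without rehearsal, we prove retention for a long but finite time. Whether a similar dichotomy holds for saturating or spiking neurons remains open.

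## Appendix A: Derivation of the Averaged Learning Rule

We prove Lemma A. By (2), $\dot W=O(\gamma)$. Put

$$x^0(t)=\sum_{\omega\in\Omega}\operatorname{Im}\big(e^{i\omega t}R_\omega f_\omega(\sqrt\gamma\,t)\big),$$

with $R_\omega$ evaluated at $W(t)$. Since $\|R_\omega\|\le1$, we have

$$\frac d{dt}(x-x^0)=(W-I)(x-x^0)+O(\sqrt\gamma).$$

As $W$ is antisymmetric, it follows that $|x-x^0|=O(e^{-(t-t_0)}+\sqrt\gamma)$.

Consider a window $[t,t+\ell]$ with $\ell=2\pi/\sqrt\gamma$. In the integral of $x\wedge x_\tau$ over this window, we replace $x$ by $x^0$, freeze $W$ at $W(t)$, and drop the delay in the argument of $f_\omega$. Each step changes the integral by $O(1)$. The terms that still carry a nonzero frequency $\pm\omega\pm\tilde\omega$ contribute $O(1)$, by integration by parts. With $z=R_\omega f_\omega$, the remaining terms are

$$\tfrac i2\sin(\omega\tau)\,(zz^*-\bar z\bar z^*).$$

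Since $\overline{R_\omega}=R_{-\omega}$, we obtain

$$
W(t+\ell)-W(t)=\gamma\ell\,\big[-W(t)+iF(-iW(t))\big]+O(\gamma).
$$

This is Euler's scheme for (5), with step $2\pi\sqrt\gamma$ and an error $O(\gamma)$ per step. The map $F$ is bounded and globally Lipschitz on Hermitian matrices. The discrete Gronwall inequality therefore gives a total error $O(\sqrt\gamma)$ at the ends of the windows. Within a window, both matrices vary by $O(\sqrt\gamma)$. ∎

## Appendix B: Proofs of the Theorems

### B1: Proof of Theorem 1

(i) Write $W_0=W(t_0)$ and $J=x\wedge x_\tau$. On $[t_0+\tau,t_0+\tau+T]$, the first equation of (1) gives

$$
\dot J=-2J+[W_0,J]+\mathcal E+b\wedge x_\tau+x\wedge b_\tau,\qquad\|\mathcal E\|\le2\eta X^2.\tag{9}
$$

Let $\langle\cdot\rangle$ denote the mean over this interval. The second equation of (1) gives

$$\kappa\langle J\rangle=\langle W\rangle+\gamma^{-1}\langle\dot W\rangle=W_0+Y,\qquad\|Y\|\le\eta+\frac{2\eta}{\gamma T}\le3\eta .$$

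Average (9), multiply by $\kappa$, and apply $Q$ on both sides. The input terms vanish because $Qb=0$. Since $[W_0,W_0]=0$, we obtain

$$
2QW_0Q=Q\big(-2Y+[W_0,Y]+\kappa\langle\mathcal E\rangle-\kappa\langle\dot J\rangle\big)Q .
$$

Together with $\|\langle\dot J\rangle\|\le2X^2/T$, this gives (6).

(ii) By (4), $\|R_{\omega_k}\|\ge(1-\varepsilon)/(\varepsilon\Delta)\ge3/\Delta$. Hence $H=-iW$ has an eigenvalue within $\Delta/3$ of each $\omega_k$. These $L$ eigenvalues are distinct and at least $2\Delta/3$. The spectrum of $H$ is symmetric about $0$, so $2L\le N$.

If $L>d$, the span of the corresponding eigenvectors contains a unit vector $y$ with $Py=0$. Then $y^*QHQy=y^*Hy\ge2\Delta/3$.

(iii) Let $t_0\to\infty$ and then $T\to\infty$ in (6). This gives $QW_\infty Q=0$, so $W_\infty=PW_\infty+QW_\infty P$ has rank at most $2d$. The last claim follows from (ii). ∎

### B2: Proof of Theorem 2

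The two background frequencies at an address enter through the real functions $g$ and $q$ defined by

$$
g(\delta)-iq(\delta)=\frac1{1+i\delta}+\frac{1/4}{1+i(\delta-1)} .
$$

**Lemma B.** *On $[\frac19,\infty)$, we have $dg/d\delta<0$, and $q$ has a single zero $\delta_\circ$. This zero is simple and lies in $(\frac19,\frac12)$. Put $g_\circ=g(\delta_\circ)$ and $a_\circ=1/g_\circ$. Then $\frac45\le a_\circ\le1$, and*

$$\frac{q(\delta)}{1/g(\delta)-a_\circ}$$

*extends to a positive continuous function on $[\frac19,\infty)$.*

*Proof.* Let $\psi(y)=y/(1+y^2)^2$, so that $\frac12\,dg/d\delta=-\psi(\delta)+\frac14\psi(1-\delta)$. This is negative for $\delta\ge1$. On $[0,\infty)$, the function $\psi$ is unimodal with maximum $3\sqrt3/16<\frac13$, and both $\psi(\frac19)$ and $\psi(1)$ exceed $\frac1{10}$. On $[\frac19,1]$ the expression is therefore less than $-\frac1{10}+\frac1{12}<0$.

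Next let $\varphi(y)=y/(1+y^2)$, so that $q=\varphi(\delta)-\frac14\varphi(1-\delta)$. Then $dq/d\delta>0$ on $[0,1]$, and $q>0$ on $[1,\infty)$. Also $q(\frac19)=\frac{18}{164}-\frac{18}{145}<0$ and $q(\frac12)>0$. The remaining claims follow from these facts, $g(\frac12)=1$ and $g\le\frac54$. ∎

In the rest of B2, the symbols $O(\cdot)$, $c$ and $C$ may depend on $N$, the $\nu_k$ and $\mathcal C$. A subscript $K$ allows dependence on $K$ as well. None of them depends on $\Lambda$ or on the schedule.

**Reduction to the averaged equation.** Let $u_k$ be the group currently presented at address $k$, with $u_k=0$ if there is none. For the input (7)–(8),

$$
\Sigma_{\Lambda\nu_k}=K\Lambda\nu_k^2\,P,\qquad \Sigma_{\Lambda\nu_k+1}=K\Lambda\nu_k^2\big(\tfrac14P+K^{-1/2}u_ku_k^*\big).
$$

We write $\Omega_k=\{\Lambda\nu_k,\Lambda\nu_k+1\}$, $\Omega_{-k}=-\Omega_k$ and $\nu_{-k}=-\nu_k$.

Cut slow time into intervals with lengths in $[1,2]$ and no switching inside them. On each interval, take the solution of (5) given by Lemma A, and add a linear correction so that it matches $-iW$ at the right endpoint. For small $\gamma$, this produces a continuous, piecewise $C^1$ Hermitian curve $H$ with $\bar H=-H$ such that, for all time,

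$$
\|W(t)-iH(\gamma t)\|\le\Lambda^{-2},\qquad\|H'+H-F(H)\|\le\Lambda^{-2}.\tag{10}
$$

We work with this curve.

**Spectral variables.** Choose $\mu_0\in(0,\nu_1)$ and $\mu_k\in(\nu_k,\nu_{k+1})$ such that, for all $A\in\mathcal C$, the nonnegative eigenvalues of $-iA$ lie in $[0,\mu_0)\cup\bigcup_k(\nu_k,\mu_k)$.

Call $H$ *separated* if it has one simple eigenvalue $h_k$ in each $[\Lambda\nu_k,\Lambda\mu_k]$, and if the largest modulus $\beta$ of the eigenvalues other than the $\pm h_k$ is at most $\Lambda\mu_0$. Choose unit eigenvectors $v_k$ with $v_k^*v_k'=0$. Put $h_{-k}=-h_k$ and $v_{-k}=\bar v_k$. Sums over $j$ run over $\pm1,\dots,\pm L$. Define

$$
\begin{gathered}
w_j=Pv_j,\qquad p_j=|w_j|^2,\qquad \Pi=I-\sum_jv_jv_j^*,\qquad E=P\Pi P|_{\mathcal M},\\
\delta_k=h_k-\Lambda\nu_k,\qquad a_k=K\nu_kp_k,\qquad r_k=a_kg(\delta_k)-1\qquad(k>0).
\end{gathered}
$$

We have $\det E\le1$, and the third admissibility condition says that $\det E>0$. Finally, put $\sigma=Ks/\Lambda$ and

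$$
\Gamma_j=\frac1{K\Lambda\nu_j^2}\sum_{\omega\in\Omega_j}\frac{\Sigma_\omega}{1+i(h_j-\omega)} .
$$

Then $\Gamma_{-k}=-\overline{\Gamma_k}$, and for $k>0$,

$$
-i\Gamma_k=-\big(q(\delta_k)+ig(\delta_k)\big)P+K^{-1/2}\,\frac{(1-\delta_k)-i}{1+(1-\delta_k)^2}\,u_ku_k^* .\tag{11}
$$

**Lemma C.** *While $H$ is separated, we have almost everywhere*

$$
\delta_k'=\Lambda\nu_k(r_k+\theta_k)-\delta_k+O(K/\Lambda),\qquad\beta'\le-\beta+O(K/\Lambda),\qquad|v_k'|=O(K/\Lambda),\tag{12}
$$

*where $0\le\theta_k\le a_kK^{-1/2}|u_k|^2$. If in addition $\beta\le1$ and all $\delta_k$ are $O_K(1)$, then*

$$
\frac{dv_k}{d\sigma}=-i\,\Pi\Gamma_kv_k-i\sum_{j\ne k}v_j\,\frac{v_j^*(\nu_k^2\Gamma_k+\nu_j^2\Gamma_j^*)v_k}{(\nu_k-\nu_j)^2}+O_K(\Lambda^{-1}).\tag{13}
$$

*Proof.* At almost every time, the derivative of an ordered eigenvalue $h$ equals $v^*H'v$ for a corresponding unit eigenvector $v$. By (10),

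$$
h'=-h+\sum_\omega\frac{v^*\Sigma_\omega v}{1+(\omega-h)^2}+O(\Lambda^{-2}).
$$

We have $\|\Sigma_\omega\|=O(K\Lambda)$, so a frequency at distance at least $c\Lambda$ from $h$ contributes $O(K/\Lambda)$. This proves the first two formulas in (12).

Let $S_k$ be the inverse of $h_k-H$ on $v_k^\perp$, extended by $S_kv_k=0$. Then $\|S_k\|=O(\Lambda^{-1})$ and

$$
v_k'=S_kH'v_k=\sum_\omega\frac{S_kR_\omega\Sigma_\omega v_k}{1+i(h_k-\omega)}+O(\Lambda^{-3}).
$$

For $\omega\in\Omega_k$, we have $\|S_kR_\omega\|=O(\Lambda^{-2})$. For every other $\omega$, the denominator has modulus at least $c\Lambda$. Hence $|v_k'|=O(K/\Lambda)$.

Under the additional assumptions, the spectral decomposition of $H$ gives

$$
S_kR_\omega=-\frac{i}{\Lambda^2}\Big(\frac{\Pi}{\nu_k^2}+\sum_{j\ne k}\frac{v_jv_j^*}{(\nu_k-\nu_j)^2}\Big)+O_K(\Lambda^{-3})\qquad(\omega\in\Omega_k),
$$

$$
\frac{S_kR_\omega}{1+i(h_k-\omega)}=\frac{-i\,v_jv_j^*}{\Lambda^2(\nu_k-\nu_j)^2\,\big(1-i(h_j-\omega)\big)}+O_K(\Lambda^{-3})\qquad(\omega\in\Omega_j,\ j\ne k).
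$$

Summing over $\omega$ and multiplying by $\Lambda/K$ yields (13). ∎

**Step 1: the eigenvalues are captured.** In Steps 1 and 2 nothing is presented, so $\theta_k=0$. Let $s_0=2\log\Lambda$. As long as $H$ is separated and $s\le s_0$, each $v_k$ moves by $O(K\log\Lambda/\Lambda)$. Thus $p_k\ge\eta$ and $\det E\ge\eta$, for some $\eta>0$ that depends only on $\mathcal C$.

Take $K$ so large that $K\nu_1\eta\,g(1)\ge2$. Choose $D=D(K)>1$ with $K\nu_L\,g(D)\le\frac12$. Then (12) gives the following:

- $\delta_k'>0$ when $\delta_k=1$;
- $\delta_k'\le-\Lambda\nu_k/2$ when $\delta_k\ge D$;
- $\beta$ decreases when $\beta\ge\frac12$, and $\beta(s)\le\Lambda\mu_0e^{-s}+O(K/\Lambda)$.

Initially $\delta_k\ge c\Lambda>1$. Hence $H$ stays separated, every $\delta_k$ enters $[1,D]$ within a slow time $O(1)$ and stays there until $s_0$, and $\beta(s_0)\le1$.

Whenever $\delta_k\in[\frac19,D]$, equation (12) also gives

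$$
r_k'=\Lambda\nu_ka_k\,\frac{dg}{d\delta}(\delta_k)\,(r_k+\theta_k)+O_K(1).\tag{14}
$$

If $a_k\ge\frac12$, the coefficient of $r_k$ is at most $-c_K\Lambda$, by Lemma B. Therefore $r_k(s_0)=O_K(\Lambda^{-1})$.

**Step 2: the eigenvectors move into the hidden part.** We continue for a $\sigma$-time $S=S(K)$, chosen below, as long as

$$
\delta_k\in[\tfrac19,D],\qquad a_k\ge\tfrac12,\qquad\det E\ge\eta/2,\qquad\beta\le1.\tag{15}
$$

By (14), $r_k$ remains $O_K(\Lambda^{-1})$. Write $q_{\pm k}=q(\delta_k)$. Lemma B gives

$$
q_k=\lambda_k\,(a_k-a_\circ)+O_K(\Lambda^{-1}),\qquad c_K\le\lambda_k\le C_K.\tag{16}
$$

From (11) and (13),

$$
\frac{dp_k}{d\sigma}=-2q_k|\Pi w_k|^2+2\sum_{j\ne k}\frac{|w_j^*w_k|^2}{(\nu_k-\nu_j)^2}\big(\nu_j^2q_j-\nu_k^2q_k\big)+O_K(\Lambda^{-1}).
$$

Let $\zeta=\max_k(a_\circ-a_k)_+$, which vanishes at $s_0$. If $\zeta>0$ and $k$ attains the maximum, then (16) gives $q_k\le C_K/\Lambda$ and $q_j\ge-C_K(\zeta+\Lambda^{-1})$ for all $j$. Hence $d\zeta/d\sigma\le C_K(\zeta+\Lambda^{-1})$ almost everywhere. Gronwall's inequality gives $\zeta=O_K(\Lambda^{-1})$ on the interval under consideration.

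The derivative of a projection has only off-diagonal blocks. Thus

$$\Pi'=-\sum_j\big(\Pi v_j'v_j^*+v_j(v_j')^*\Pi\big).$$

By (13), up to $O_K(\Lambda^{-1})$, the vector $\Pi\,dv_j/d\sigma$ equals $\Pi w_j$ times a scalar with real part $-q_j$. We apply $P$ on both sides, multiply by $E^{-1}$ and take the trace. Using (16) and the bound on $\zeta$, we obtain

$$
\frac d{d\sigma}\log\det E=4\sum_{k=1}^Lq_kp_k+O_K(\Lambda^{-1})\ \ge\ c_K\max_k|a_k-a_\circ|-O_K(\Lambda^{-1}).\tag{17}
$$

Here $c_K$ does not depend on $S$.

For large $\Lambda$, none of the conditions (15) can fail. Indeed, the bounds on $\zeta$ and $r_k$ give $a_k\ge a_\circ-o(1)$ and $\delta_k\ge\delta_\circ-o(1)$. Inequality (17) gives $\det E\ge\eta-o(1)$. The upper bounds on $\delta_k$ and $\beta$ persist as in Step 1.

Take $S=2K^{1/4}\log(2/\eta)/c_K$. Since $\det E\le1$, inequality (17) forces $\max_k|a_k-a_\circ|\le K^{-1/4}$ at some time in the interval. This happens before $t_1$ if we take $S_1=(S+1)/K$.

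**Step 3: a trapping region.** Let $\mathcal R$ be the set of separated matrices with

$$
\beta\le1,\qquad\delta_k\in[\tfrac19,\tfrac12],\qquad|r_k|\le K^{-1/3},\qquad|a_k-a_\circ|\le K^{-1/4}\qquad(k=1,\dots,L).
$$

Since $1/g(\delta_k)=a_k/(1+r_k)$, the last two conditions and $\delta_k\ge\frac19$ imply $\delta_k=\delta_\circ+O(K^{-1/4})$. Hence Step 2 brings $H$ into $\mathcal R$, and for large $K$ the bounds on $\delta_k$ are never attained in $\mathcal R$. We now allow any schedule and show that $H$ cannot leave $\mathcal R$.

The bound on $\beta$ persists by (12). When $|r_k|=K^{-1/3}$, we have $\theta_k\le2K^{-1/2}\le|r_k|/2$. By (14), $|r_k|$ is then strictly decreasing.

In $\mathcal R$, each $|w_j|$ is of order $K^{-1/2}$, and $\Gamma_j=P\Gamma_jP$ is bounded. Equation (13) therefore reads

$$\frac{dv_k}{d\sigma}=-i\Gamma_kw_k+\sum_jO(K^{-1})\,v_j+O_K(\Lambda^{-1}).$$

For large $\Lambda$, applying $P$ and $Q$ gives

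$$
\frac{dw_k}{d\sigma}=-i\Gamma_kw_k+O(K^{-3/2}),\qquad\frac{d(Qv_k)}{d\sigma}=O(K^{-1}).\tag{18}
$$

In particular, by (11),

$$\frac{d\log a_k}{d\sigma}=-2q(\delta_k)+O(K^{-1/2}).$$

When $a_k=a_\circ\pm K^{-1/4}$, we have $1/g(\delta_k)-a_\circ=\pm K^{-1/4}+O(K^{-1/3})$. Lemma B then gives $\pm q(\delta_k)\ge cK^{-1/4}$, so $|a_k-a_\circ|$ is strictly decreasing. Thus $H$ stays in $\mathcal R$ forever.

**Step 4: the four assertions.** By (10), the eigenvalues and resolvents of $H$ and $-iW$ differ by at most $\Lambda^{-2}$. The gaps around the $h_k$ are of order $\Lambda$, so the contents differ by $O_K(\Lambda^{-3})$. The estimates below leave room for these errors.

(i) The spectral decomposition gives

$$PR_{\omega_k}P=\frac{p_kZ_k}{1+i(1-\delta_k)}+O(\Lambda^{-1}).$$

Here $K\nu_kp_k=a_\circ+O(K^{-1/4})$ and $\delta_k=\delta_\circ+O(K^{-1/4})$. The claim follows with $c_\circ=a_\circ/(1+i(1-\delta_\circ))$.

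(ii) Let $y=u^*Z_ku$, so that $\|Z_k-uu^*\|=\sqrt{1-y}$. The multiple of $P$ in (11) does not affect $Z_k$. Hence (18) gives

$$
\frac{dy}{d\sigma}=2K^{-1/2}\varphi(1-\delta_k)\,y(1-y)+O(K^{-1}),\qquad\varphi(1-\delta_k)\ge\tfrac25 .
$$

For $y$ in the interval $[\frac12K^{-1/4},\,1-\frac12K^{-1/4}]$ and large $K$, this implies

$$\frac d{d\sigma}\log\frac y{1-y}\ge\frac12K^{-1/2}.$$

The logarithm varies by at most $\log K$ over that interval. Thus $y$ increases until it reaches the right endpoint, does so within a $\sigma$-time $2\sqrt K\log K$, and never falls below that endpoint afterwards. This $\sigma$-time corresponds to $T_w$, and both claims follow.

(iii) If $u_k=0$, then $\Gamma_k$ is a multiple of $P$, and (18) gives $\|dZ_k/d\sigma\|=O(K^{-1})$. Now use $\sigma=K\gamma t/\Lambda$.

(iv) Put $Y_k=Qv_kw_k^*$. Then

$$QHP=\Lambda\sum_{k=1}^L\nu_k(Y_k-\overline{Y_k})+O(1).$$

By (11), (18) and $q(\delta_\circ)=0$,

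$$\frac{dY_k}{d\sigma}=ig_\circ Y_k+O(K^{-3/4}).$$

So $Y_k(\sigma+\pi/g_\circ)=-Y_k(\sigma)+O(K^{-3/4})$. The values of $QHP$ at these two times therefore sum to $O(\Lambda K^{-3/4})$.

For the lower bound, note that $\|PHP\|=O(\Lambda/K)+O(1)$ and $PHQv_k=h_kw_k-PHPw_k$. Therefore

$$\|QHP\|\ge(h_k-\|PHP\|)\,|w_k|\ge c\Lambda K^{-1/2}.$$

This completes the proof of Theorem 2. ∎

### B3: Proof of Theorem 3

We first steer the averaged equation (5). During an episode, $\Sigma_\omega=\varsigma_\omega e_1e_1^\top$. For $\omega>0$, the number $\varsigma_\omega$ can be any nonnegative multiple of $\sin\omega\tau$, and $\varsigma_{-\omega}=-\varsigma_\omega$. Define

$$
G(h)=\sum_{\omega\in\pm\Omega}\frac{\varsigma_\omega}{1+i(\omega-h)}=\sum_{\omega\in\Omega}\varsigma_\omega G_\omega(h),\qquad G_\omega(h)=\frac{-2i\omega}{\omega^2+(1-ih)^2}.
$$

These functions satisfy $G(-h)=-\overline{G(h)}$.

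**Lemma D.** *Every continuous function on $[-R,R]$ with this symmetry is a uniform limit of functions $G$ that come from episodes.*

*Proof.* The functions that come from episodes form a convex cone in the real Banach space of continuous functions with this symmetry. If the cone is not dense, the Hahn–Banach theorem gives a nonzero continuous functional $\ell$ with $\sin(\omega\tau)\,\ell(G_\omega)\ge0$ for all $\omega>0$. Put $z(h)=(1-ih)^2$. For large $\omega$,

$$\ell(G_\omega)=-2\sum_{j\ge0}(-1)^j\omega^{-2j-1}\,\ell(iz^j).$$

If some $\ell(iz^j)$ were nonzero, this expression would have a fixed nonzero sign for large $\omega$. That is impossible, since $\sin\omega\tau$ keeps changing sign. Hence $\ell$ vanishes on $i$ times every real polynomial in $z$.

The map $z$ is injective, so its image is an arc. By Mergelyan's theorem [15], every continuous function on an arc is a uniform limit of complex polynomials. Since $z(-h)=\overline{z(h)}$, a function with $f(-h)=\overline{f(h)}$ is still approximated when the coefficients are replaced by their real parts. Taking $f=G/i$ shows that $\ell=0$, a contradiction. ∎

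**The spectral equations.** In this proof we index all the eigenvalues. Let $n=\lfloor N/2\rfloor$. Suppose that $H$ has simple eigenvalues $h_j$, with $0<h_1<\dots<h_n$ and $h_{-j}=-h_j$, together with $h_0=0$ if $N$ is odd. Let $v_j$ be unit eigenvectors, and now put $p_j=|v_j^*e_1|^2$. Then $p_{-j}=p_j$ and $\sum_jp_j=1$. Let $\mathcal X$ be the manifold of such data $(h,p)$ with all $p_j>0$.

Partial fractions give

$$v_j^*F(H)v_k=(v_j^*e_1)(e_1^\top v_k)\,\frac{G(h_j)+\overline{G(h_k)}}{2+i(h_k-h_j)} .$$

Write $G(h_j)=f_j+iy_j$ with $f_j,y_j$ real. The formulas $h_k'=v_k^*H'v_k$ and $v_k'=S_kH'v_k$ turn (5) into the closed system

$$
h_k'=-h_k+p_kf_k,\qquad p_k'=2\sum_{j\ne k}\frac{p_kp_j}{4+(h_k-h_j)^2}\Big(y_j-y_k+\frac{2(f_j+f_k)}{h_k-h_j}\Big).\tag{19}
$$

We write its right-hand side as $V_{\rm dec}+V_G$, where $V_{\rm dec}$ is the decay term. The field $V_G$ is real-linear in the values $G(h_j)$. It extends smoothly to the faces $p_j=0$, which are invariant.

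**Available fields.** Call a smooth vector field on an open subset of $\mathcal X$ *available* if each of its forward flow maps, on each compact set where it is defined, is a uniform limit of end-point maps of (19) over finite sequences of episodes. The same sequence must serve for all initial points in the compact set. We use the usual closure properties of geometric control [16], applied to many initial points at once as in [17].

- Positive multiples of available fields are available, by rescaling time.
- Smooth locally uniform limits of available fields are available, by Gronwall's inequality.
- Sums of available fields are available, by the Lie product formula.
- If $\pm V$ and $\pm\tilde V$ are available, so are $\pm[V,\tilde V]$. Indeed, the commutator of the two flows over a time $\epsilon$ is $\mathrm{id}+\epsilon^2[V,\tilde V]+O(\epsilon^3)$, uniformly on compact sets, and it can be iterated.

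The field $V_{\rm dec}$ is available, using zero input. If $G$ comes from an episode, then $V_G=\lim_{\lambda\to\infty}\lambda^{-1}(V_{\rm dec}+V_{\lambda G})$ is available. By Lemma D, $V_G$ is available for every smooth $G$ with odd real part and even imaginary part.

Fix bounded open intervals $\hat I_1<\dots<\hat I_n$ with disjoint closures. The closures of the last $L$ lie one in each $(\nu_k,\nu_{k+1})$, and those of the others lie in $(0,\nu_1)$. Put $I_j=\Lambda\hat I_j$. We claim that, for any compact $\mathcal Y\subset\mathcal X$, one priming input sends all of $\mathcal Y$ into the open set

$$
\Big\{h_j\in I_j\ \text{ and }\ p_j>\frac1{2N}\ \text{ for }j=1,\dots,n\Big\}.\tag{20}
$$

It suffices to achieve this with finitely many flows of available fields.

**Placing the eigenvalues.** Fix $0<\bar h<\inf I_1$, and follow $V_{\rm dec}$ until $h_n<\bar h$. We place $h_n,\dots,h_1$ in turn. Suppose that, on the current compact set, $h_j\in I_j$ for $j>k$ and $h_k<\bar h$.

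First take $G$ purely imaginary, equal to $-ih^2$ on $[-\bar h,\bar h]$ and to $0$ on all $I_j$. Under $V_G$ the eigenvalues stay fixed, and $y_j-y_k\ge c>0$ for all $j\ne\pm k$. Hence $p_k'\ge\tilde c\,p_k(1-2p_k)$ for some $\tilde c>0$. So $p_{\pm k}\to\frac12$, uniformly on the compact set.

Next take $G(h)=h(\lambda^2-h^2)$ with $\lambda\in I_k$. On the invariant face $p_{\pm k}=\frac12$, only $h_{\pm k}$ move, and $h_k$ increases towards $\lambda$ without meeting another eigenvalue. After some fixed time it lies in $I_k$, for all initial eigenvalues under consideration.

By continuous dependence, the same holds for points close enough to that face. For these points we also keep $h_j\in I_j$ for $j>k$ and $h_j<\bar h$ for $j<k$. The first flow does not change the eigenvalues, so running it long enough provides the required closeness. This completes the induction.

**Spreading the weights.** We now work on the open set $\{h_j\in I_j\text{ for all }j\}$. Let $A_k$ and $B_k$ be the fields $V_G$ with $G=1$ and $G=i$ on $I_k$, respectively, where $G$ vanishes on the other $I_j$ and at $0$. The fields $h_kA_k$ and $h_kB_k$ are also of the form $V_G$. By (19), $A_k(h_k)=p_k$ and $B_k(h_k)=0$. Therefore

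$$
[A_k,h_kB_k]-[h_kA_k,B_k]=p_kB_k .
$$

It follows that $\sum_{k=1}^n(p_k-\frac1N)B_k$ is available. Its flow fixes $h$. It moves $p$ according to (19), with all $f_j=0$, with $y_j=p_j-\frac1N$ for $j\ne0$, and with $y_0=0$.

Suppose that $p_k=\min_{j\ne0}p_j\le\frac2{3N}$. Then $y_j\ge y_k$ for every $j$. Some index $j$ has $p_j\ge\frac1N$, and for it $y_j-y_k\ge\frac1{3N}$. Hence $p_k'\ge c\,p_k$. After a finite time, uniform on compact sets, all $p_j$ with $j\ne0$ are at least $\frac2{3N}$. This proves the claim (20).

**Admissibility.** Let $\mathcal T$ be the compact set of antisymmetric matrices with $h_j$ in the closure of $\hat I_j$ and $p_j\ge\frac1{2N}$, for $j=1,\dots,n$. It does not depend on $\Lambda$, $\kappa$ or $\tau$. Its elements satisfy the first two admissibility conditions. Define $\Pi$ and $E$ as in B2, using the $L$ largest eigenvalues. The projection $\Pi$ has rank $N-2L\ge d\ge2$. Its range therefore contains $v_1$, and so $\Pi e_1\ne0$.

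Let $O$ be a uniformly random orthogonal matrix that fixes $e_1$. Then $O^\top\mathcal M$ is distributed as the span of $e_1$ and $d-1$ independent standard Gaussian vectors. The projection $\Pi$ is almost surely injective on this span. Hence $\det E(OAO^\top)>0$ almost surely, for each $A\in\mathcal T$.

The functions $A\mapsto\Pr\{\det E(OAO^\top)\le\eta\}$ are upper semicontinuous, and they decrease to $0$ as $\eta\downarrow0$. By Dini's theorem, they do so uniformly on $\mathcal T$.

The law of $W(0)$ is absolutely continuous with respect to the standard Gaussian measure on antisymmetric matrices. Choose $\varepsilon'>0$ such that sets of Gaussian measure at most $2\varepsilon'$ have probability less than $\varepsilon$. Choose $\eta>0$ so that the functions above are at most $\varepsilon'$, and put

$$\mathcal C=\{A\in\mathcal T:\det E\ge\eta\}.$$

The data $(h,p)$ of a Gaussian matrix lie in $\mathcal X$ almost surely. Choose a compact $\mathcal Y\subset\mathcal X$ that contains them with probability at least $1-\varepsilon'$, and take the priming input that achieves (20).

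Both the Gaussian measure and equation (5) are invariant under conjugation by $O$. Hence the end point of (5) lies in the interior of $\Lambda\mathcal C$, except for a set of initial matrices of Gaussian measure at most $2\varepsilon'$. Choose a compact subset of the remaining matrices that has probability at least $1-\varepsilon$ under the law of $W(0)$. On this subset, Lemma A, applied to each episode, transfers the conclusion to (1) for all small $\gamma$. ∎

### B4: Proof of Theorem 4

Take $\mathcal C$ from Theorem 3 with failure probability $\varepsilon/2$. Choose $K$ and then $\Lambda$ large enough for Theorem 2 and for the estimates below. In particular, we require $T_w\ge1/\gamma$. Choose $\kappa>0$ and $\tau<\pi/\omega_L$, then the priming input, and finally $\gamma_0$. By (2), the activity at the end of priming is bounded independently of $\gamma$. When priming succeeds, Theorem 2 therefore applies from that time on.

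Let $\tilde u_k$ be the random group used at address $k$. For any fixed unit vector $z\in\mathcal M_{\mathbb C}$ and $0<y<1$,

$$\Pr\{|\tilde u_k^*z|^2<y\}=1-(1-y)^{d-1}\le dy .$$

The content $Z_k$ just before $\tilde u_k$ is presented is independent of $\tilde u_k$. Except with probability at most $3dLK^{-1/8}\le\varepsilon/2$, we thus have, for every $k$,

$$\tilde u_k^*Z_k\tilde u_k\ge K^{-1/4}\qquad\text{and}\qquad|u_k^*\tilde u_k|^2\ge2K^{-1/8}.$$

On this event, Theorem 2(ii) brings $Z_k$ within $K^{-1/8}$ of $\tilde u_k\tilde u_k^*$. Then $u_k^*Z_ku_k\ge K^{-1/8}\ge K^{-1/4}$. A second application brings $Z_k$ within $K^{-1/8}$ of $u_ku_k^*$.

From the end of a presentation of $u_k$ to the end of the pause, or to the start of its next presentation, a time of at most $2LT_w+T/\gamma$ passes. By Theorem 2(iii), the content moves during this time by at most

$$
\varepsilon_1=\frac{C(1+T)}{\Lambda}+\frac{4CL\log K}{\sqrt K}.
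$$

By Theorem 2(ii), a repeated presentation increases the distance to $u_ku_k^*$ by at most $K^{-1/8}$ while it lasts, and it ends with a distance of at most $K^{-1/8}$. At all times in question, Theorem 2(i) now gives

$$
\|PR_{\omega_k}P-c_ku_ku_k^*\|\le\big(CK^{-1/4}+2K^{-1/8}+\varepsilon_1\big)|c_k|\le\varepsilon|c_k| .
$$

Finally, $|c_k|\Delta\ge c\Lambda/K\ge1/\varepsilon$ for large $\Lambda$. Both conditions in (4) hold. ∎

## References

[1] G.-q. Bi and M.-m. Poo, "Synaptic modifications in cultured hippocampal neurons: dependence on spike timing, synaptic strength, and postsynaptic cell type," *Journal of Neuroscience*, vol. 18, pp. 10464–10472, 1998.

[2] S. Scarpetta, L. Zhaoping, and J. Hertz, "Hebbian imprinting and retrieval in oscillatory neural networks," *Neural Computation*, vol. 14, 2002. arXiv:cond-mat/0111034.

[3] L. Susman, N. Brenner, and O. Barak, "Stable memory with unstable synapses," *Nature Communications*, vol. 10, 2019. arXiv:1808.00756.

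[4] H.-G. Yoon and P. Kim, "STDP-based associative memory formation and retrieval," arXiv:2107.02429, 2021.

[5] H.-G. Yoon and P. Kim, "A STDP-based encoding method for associative and composite data," arXiv:2104.12249, 2021.

[6] M. N. Galtier and G. Wainrib, "A biological gradient descent for prediction through a combination of STDP and homeostatic plasticity," arXiv:1206.4812, 2012.

[7] Y. Wei and A. Koulakov, "Long-term memory stabilized by noise-induced rehearsal," *Journal of Neuroscience*, vol. 34, 2014. arXiv:1205.7085.

[8] M. Galtier and G. Wainrib, "Multiscale analysis of slow-fast neuronal learning models with noise," *Journal of Mathematical Neuroscience*, vol. 2, article 13, 2012.

[9] S. J. Fournier, L. V. Spallanzani, and P. Urbani, "Learning limit cycles via Hebbian synaptic plasticity," arXiv:2607.24478, 2026.

[10] Y. Ziv et al., "Long-term dynamics of CA1 hippocampal place codes," *Nature Neuroscience*, vol. 16, pp. 264–266, 2013.

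[11] S. Qin, S. Farashahi, D. Lipshutz, A. M. Sengupta, D. B. Chklovskii, and C. Pehlevan, "Coordinated drift of receptive fields in Hebbian/anti-Hebbian network models during noisy representation learning," *Nature Neuroscience*, vol. 26, pp. 339–349, 2023.

[12] F. Devalle, L. Zou, G. Cecchini, and A. Roxin, "Representational drift as the consequence of ongoing memory storage," *Scientific Reports*, 2025.

[13] N. Sherf and M. Shamir, "Synaptic motility and functional stability in the whisker cortex," arXiv:2401.15825, 2024.

[14] E. Oja, "A simplified neuron model as a principal component analyzer," *Journal of Mathematical Biology*, vol. 15, pp. 267–273, 1982.

[15] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987, Theorem 20.5.

[16] V. Jurdjevic, *Geometric Control Theory*. Cambridge University Press, 1997.

[17] A. Agrachev and A. Sarychev, "Control in the spaces of ensembles of points," *SIAM Journal on Control and Optimization*, vol. 58, 2020.
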